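# Matrix Completion with Noisy Side Information Is No Harder Than Its Worst Row or Column

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider completing a bounded $n\times n$ matrix of rank $k$ from imperfect row and column features, when entries are sampled from an arbitrary unknown distribution. Chiang, Hsieh and Dhillon measured feature quality by the trace norm $\mathcal N$ of the part that the features do not explain. They proved that $O(\min(\mathcal N^2\log n,\mathcal N\sqrt n)/\epsilon^2)$ observations suffice. We show that $\mathcal N$ can be replaced by $\rho$, the largest least-squares residual of a *single* row or column. With $d$ features, a semidefinite program needs $O(k(d+\rho^2)/\epsilon^2)$ observations, which is optimal under label noise. We always have $\rho\le\mathcal N$, and for incoherent matrices of fixed rank $\rho=O(\mathcal N/\sqrt n)$, so the saving can reach a factor of $n$. For exact observations and fixed rank we also determine the minimax error, which is $\Theta((d+\rho\sqrt{\min(n,m)})/m)$ after $m$ observations. Finally, we extend the reduction to single rows and columns to arbitrary nonlinear side information.

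## 1 Introduction

Features of users and items can greatly reduce the number of entries needed to complete a low-rank matrix. This is well understood when the features span its column and row spaces [13, 23]. Real features rarely do, so one needs a measure of how useful imperfect features are.

Chiang, Hsieh and Dhillon [8] proposed such a measure. Their DirtyIMC model writes the target as $R=XMY^T+N$, where $X,Y$ are the features. Their main theorem bounds its risk under any sampling distribution by

$$
O\left(\min\left\{\mathcal N\sqrt{\frac{\log n}{m}},\ \sqrt{\frac{\mathcal N\sqrt n}{m}}\right\}+\frac{c(X,Y)}{\sqrt m}\right). \tag{1}
$$

Here $\mathcal N$ is the trace norm of the residual, and $c(X,Y)$ depends on the dimension and conditioning of the features. However, the trace norm adds up errors over the whole matrix. One user with a wrong feature vector can already give $\mathcal N\approx\sqrt n$. Then (1) requires order $n$ observations, which at fixed rank are enough without any features [22].

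In this paper we regress each column of $R$ on $X$ and each row on $Y$, and keep only the largest residual norm $\rho$. We show that this quantity governs the problem. Our contributions are the following:

- We give a convex estimator with excess risk $O(\sqrt{(kd+\rho\min(k\rho,\mathcal N))/m})$. This improves (1) with no further assumption on the matrix or the sampling. It has no logarithmic factor or condition number.
- We prove a faster rate for exact observations, using an estimator that need not be efficient. Lower bounds match the first rate in all parameters, and the second at every fixed rank.
- We show that, for any kind of side information, the Rademacher complexity of fixed-rank completion is controlled by that of predicting one row and one column.

Section 2 reviews earlier work and Section 3 introduces the estimator. Section 4 contains the analysis, and Section 5 treats nonlinear side information. Computation and proofs are deferred to the appendices.

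## 2 Related Work

Without features, Shamir and Shalev-Shwartz [21] proved the distribution-free bound $O(\mathcal N\sqrt n/\epsilon^2)$ for the trace norm, and the max norm gives $O(kn/\epsilon^2)$ [22]. Both follow from our Theorem 1. For the trace-norm ball, bounds of order $\mathcal N^2\log n/(n\epsilon^2)$ are known when the sampling marginals are uniform [10].

With perfect features, Ledent et al. [18] obtained distribution-free bounds of $\tilde O(d^{3/2}\sqrt k)$ for the trace norm and $\tilde O(kd)$ for an adjusted trace norm. The case $\rho=0$ of our theorem gives $O(kd)$. Orthogonal inductive matrix completion [17] penalizes the components inside and outside the feature spaces by separate trace norms. Recently, Yang and Ma [24] analyzed inexact features under uniform sampling and incoherence. At their reduced sample size, the error has a term proportional to the subspace mismatch.

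The closest predecessor of our regularizer is the quasi-dimension of Herbster, Pasteris and Tse [12], whose online mistake bound was sharpened by Liu et al. [19]. With suitable kernels their bounds can also be sublinear in $n$. They rest on one factorization of the matrix, and Section 4.3 shows that this can cost a factor $\sqrt n$ at rank two.

We borrow several ideas. Adding a free residual to a feature-based factor is familiar from SVDFeature [7]. Without features, each half of our regularizer is a rescaled local max norm [11]. Bounding Rademacher complexity through a convex potential follows [15], and spectral potentials were used to remove logarithms in [1, 9, 19]. The rank-one terms in Lemma 5 have the form used in cross approximation [3].

## 3 A Two-Sided Model for Matrix Completion with Features

Let $R\in\mathbb R^{n_1\times n_2}$ have rank at most $k$ and entries in $[-\mathcal R,\mathcal R]$. Let $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ be arbitrary, with rows $\mathbf x_i$ and $\mathbf y_j$. Write $n=\max(n_1,n_2)$, $d=\max(d_1,d_2,1)$ and $\hat k=\min(k,d)$.

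We first explain why the estimator has to change. Take $X=Y=\mathbf 1\in\mathbb R^n$ and $R=(\mathbf 1+\mathbf e_1)\mathbf 1^T$, and sample uniformly from the first row. The radii prescribed in [8] are $\|M\|_*\le1+1/n$ and $\|N\|_*\le\sqrt{n-1}$. If $m\le n/2$, one optimal DirtyIMC solution takes $M=1$ and lets $N$ be the indicator of the observed entries. Its mean absolute error is at least $1/2$, although only one feature value is wrong.

We therefore place the residual inside a factor. Our bounds involve only the column spaces of the features, so we may drop dependent columns and change basis. As shown in Appendix A, we can arrange that

$$
\|\mathbf x_i\|_2\le1,\qquad \sum_i p_i\mathbf x_i\mathbf x_i^T=I,\qquad \sum_i p_i\le d_1+1 \tag{2}
$$

for some weights $p_i\ge0$, and likewise for $Y$. Let $\|B\|_{2,\infty}$ be the largest Euclidean norm of a row of $B$. Define

$$
Q_X(Z)=\inf\left\{\|M\|_F^2+\|N\|_F^2:\ Z=(XM+N)B^T,\ \|B\|_{2,\infty}\le1\right\},
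$$

with no restriction on the inner dimension, and set $Q(Z)=Q_X(Z)+Q_Y(Z^T)$. The two terms may use different factorizations. Given observations $(i_t,j_t,r_t)$, our estimator $\hat Z$ solves

$$
\min_Z\ \sum_{t=1}^m\ell(Z_{i_tj_t},r_t)\quad\text{subject to}\quad Q(Z)\le\mathcal Q,\quad \max_{ij}|Z_{ij}|\le\mathcal R. \tag{3}
$$

The constraints are semidefinite representable, so (3) can be solved in polynomial time for convex losses.

## 4 Theoretical Analysis

We bound the complexity of (3) in terms of $\mathcal Q$, and then bound $Q(R)$ in terms of feature quality. Afterwards we compare sample complexities and establish optimality. Proofs are in Appendix B. The letters $C,c$ denote positive universal constants.

### 4.1 Preliminaries

The triples $(i_t,j_t,r_t)$ are i.i.d. from an unknown distribution. For predictions in $[-\mathcal R,\mathcal R]$, the loss is $L_\ell$-Lipschitz in the prediction and takes values in $[0,\mathcal B]$. The risk is $R_\ell(Z)=\mathbb E\,\ell(Z_{ij},r)$.

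We call the observations *exact* if $r=R_{ij}$ and $\ell(r,r)=0$, so that $R_\ell(R)=0$. This is the setting of [8].

For a set $\mathcal Z$ of matrices and independent uniform signs $\sigma_t$, let

$$
\mathfrak R(\mathcal Z)=\mathbb E_\sigma\sup_{Z\in\mathcal Z}\Big|\frac1m\sum_t\sigma_tZ_{i_tj_t}\Big|.
$$

The following standard statement combines the Rademacher bound, the contraction principle and Hoeffding's inequality.

**Lemma 1** (see [2]). *Let $\mathcal Z\subseteq[-\mathcal R,\mathcal R]^{n_1\times n_2}$ contain $R$. With probability at least $1-\delta$, every empirical risk minimizer $\hat Z$ over $\mathcal Z$ satisfies*

$$
R_\ell(\hat Z)\le R_\ell(R)+2L_\ell\,\mathbb E\,\mathfrak R(\mathcal Z)+\mathcal B\sqrt{\frac{2\log(2/\delta)}m}.
$$

### 4.2 Measuring Feature Quality by Rows and Columns

The main technical step is a complexity bound that does not involve the dimensions.

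**Lemma 2.** *For every sequence of $m$ entries, $\mathfrak R(\{Z:Q(Z)\le\mathcal Q\})\le71\sqrt{\mathcal Q/m}$.*

Let $P_X,P_Y$ be the orthogonal projections onto the column spaces of $X,Y$. Our measure of feature quality is

$$
\rho(Z)=\max\Big\{\max_j\|(I-P_X)Z\mathbf e_j\|_2,\ \max_i\|(I-P_Y)Z^T\mathbf e_i\|_2\Big\}.
$$

Write $\rho=\rho(R)$ and $\mathcal N=\min_M\|R-XMY^T\|_*$. This $\mathcal N$ is at most the one in [8], which uses a particular $M$.

**Lemma 3.** *$Q(R)\le 8\mathcal R^2\hat kd+12\rho\min(k\rho,\mathcal N)$.*

Lemma 3 makes $R$ feasible for the radius chosen below. Lemmas 1 and 2 then give our main result.

**Theorem 1.** *Solve (3) with $\mathcal Q=12(\mathcal R^2\hat kd+\rho\min(k\rho,\mathcal N))$. For all features and every distribution, with probability at least $1-\delta$,*

$$
R_\ell(\hat Z)\le R_\ell(R)+500L_\ell\sqrt{\frac{\mathcal R^2\hat kd+\rho\min(k\rho,\mathcal N)}{m}}+\mathcal B\sqrt{\frac{2\log(2/\delta)}m}.
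$$

With exact observations, $k$, $\rho$ and $\mathcal N$ need not be known. Minimize $Q(Z)$ over the matrices in $[-\mathcal R,\mathcal R]^{n_1\times n_2}$ that fit the observations. The result has $Q(Z)\le Q(R)$, so it solves (3). This is a semidefinite program whatever the loss.

### 4.3 Sample Complexity Analysis

To compare Theorem 1 with (1), we relate the two measures of quality.

**Lemma 4.** *We always have $\rho\le\min(\mathcal N,\mathcal R\sqrt n)$. If the reduced SVD $R=U\Sigma V^T$ satisfies $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le\mu k/n$, then $\rho\le\mathcal N\sqrt{\mu k/n}$.*

In particular $\rho\mathcal N\le\min(\mathcal N^2,\mathcal R\mathcal N\sqrt n)$. Thus Theorem 1 recovers both residual terms of (1), at every rank and without the logarithm. At low rank it gives much more. As in [8], we now treat $k,d,\mathcal R,L_\ell,\mathcal B$ and $\delta$ as constants.

**Corollary 1.** *Excess risk $\epsilon$ is reached with $O((1+\rho^2)/\epsilon^2)$ observations. If $\mu=O(1)$, then $O((1+\mathcal N^2/n)/\epsilon^2)$ observations suffice.*

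For incoherent matrices, the condition $\mathcal N=o(n)$ therefore gives $o(n)$ observations at fixed $\epsilon$, where (1) gives $o(n^{3/2})$. Neither the features nor the residual has to be incoherent. The table compares the bounds at fixed $\epsilon$ and includes both examples from [8].

| Setting | Bound in [8] | Theorem 1 |
|---|---|---|
| General | $1+\min(\mathcal N^2\log n,\mathcal N\sqrt n)$ | $1+\rho^2$ |
| Incoherent $R$ | the same | $1+\mathcal N^2/n$ |
| Random orthogonal model [8, Theorem 2] | $o(n)$ | $o(\log n)$ |
| Gaussian factors, $g$ perturbed feature vectors [8, Theorem 3] | $\sqrt g\,n\log n$ | $(g+\log n)\log n$ |

In the third row, $\mathcal N=o(\sqrt n)$, and $\mu=O(\log n)$ with high probability [6]. Lemma 4 then gives $\rho^2=o(\log n)$.

In the fourth row, $R=UV^T$ and $X=U+\Delta$, where $\Delta$ has at most $g$ nonzero rows, each of bounded norm. Column $j$ of $R$ differs from $X\mathbf v_j$ by $\Delta\mathbf v_j$, and rows behave in the same way. With high probability all rows of $U,V$ have norm $O(\sqrt{\log n})$. Hence $\rho^2=O(g\log n)$, and we apply Theorem 1 with $\mathcal R=O(\log n)$.

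The use of two factorizations matters. With no features, let $R=\operatorname{diag}(1,n^{-1/2}\mathbf a\mathbf b^T)$, where $\mathbf a,\mathbf b\in\{\pm1\}^{n-1}$. Then $k=2$ and $\rho=1$, so $Q(R)=O(1)$. Yet every factorization $R=UV^T$ has

$$
\max(\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2)\,(\|U\|_F^2+\|V\|_F^2)\ge2\|R\|_*\ge2\sqrt n .
$$

Products of this kind govern the bounds of [12, 19] with identity kernels.

### 4.4 Optimal Rates

Exact observations allow a faster rate, which comes from a structural property of low-rank matrices. For closed sets $\mathcal F\subseteq[-\mathcal R,\mathcal R]^{n_1}$ and $\mathcal G\subseteq[-\mathcal R,\mathcal R]^{n_2}$, let $\mathcal Z_k(\mathcal F,\mathcal G)$ consist of the matrices of rank at most $k$ with all columns in $\mathcal F$ and all rows in $\mathcal G$.

Define $\phi(a,b,\pi)=ab/\pi$ on the convex cone $\{|a|,|b|\le\pi\}$, with $\phi(0,0,0)=0$. Its partial derivatives are bounded by one, so $\phi$ is 1-Lipschitz for the $\ell_1$ norm.

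**Lemma 5.** *Let $\mathcal F,\mathcal G$ be convex and symmetric. Every $Z\in\mathcal Z_k(\mathcal F,\mathcal G)$ can be written as*

$$
Z_{ij}=\sqrt k\sum_{l=1}^k\phi\big(f_l(i),h_l(j),\pi_l\big),
$$

*where $f_l\in\mathcal F$, $h_l\in\mathcal G$ and $\max(\|f_l\|_\infty,\|h_l\|_\infty)\le\pi_l\le\mathcal R$.*

No condition number appears in this representation. We apply it to the class $\mathcal C(k,\rho)$ of matrices $Z\in[-\mathcal R,\mathcal R]^{n_1\times n_2}$ with rank at most $k$ and $\rho(Z)\le\rho$.

**Theorem 2.** *Suppose the observations are exact. With probability at least $1-\delta$, every $Z\in\mathcal C(k,\rho)$ that fits them satisfies*

$$
R_\ell(Z)\le\frac{CL_\ell}{m}\Big(\mathcal Rkd\log(2k)+k^{5/2}\rho\sqrt{\min(n,m)}+\mathcal R\log\frac1\delta\Big).
$$

In the following lower bounds, $\rho$ and $\mathcal N$ are prescribed radii.

**Theorem 3.** *Let $\ell$ be the absolute loss, $n_1=n_2=n>k$ and $d\le n$. Suppose $0<\rho\le\min(\mathcal N,\mathcal R\sqrt n)$ and $m\ge k(d+\rho^2/\mathcal R^2)$. There are $d$-dimensional features for which the following hold for every estimator $\hat Z$.*

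*(a) For some $R\in\mathcal C(k,\rho)$ and some distribution of exact observations,*

$$
\mathbb E R_\ell(\hat Z)\ge c\,\frac{\mathcal R\hat kd+\rho\sqrt{k\min(kn,m)}}{m}.
$$

*(b) For some $R\in\mathcal C(k,\rho)$ with residual trace norm at most $\mathcal N$, and some distribution with labels in $[-\mathcal R,\mathcal R]$,*

$$
\mathbb E R_\ell(\hat Z)-R_\ell(R)\ge c\sqrt{\frac{\mathcal R^2\hat kd+\rho\min(k\rho,\mathcal N)}m}.
$$

*Without the terms containing $d$, both bounds hold for every choice of features.*

In this range, Theorem 1 is therefore optimal under label noise, jointly in $k,d,\rho,\mathcal N$ and $m$. Theorem 2 is optimal for exact observations at every fixed rank. When $m\le n$ and $\rho\ge\mathcal R\sqrt d$, the semidefinite program already attains that rate. We do not know whether it can be attained in polynomial time in general, and we do not claim that the powers of $k$ in Theorem 2 are sharp.

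## 5 Nonlinear Side Information

Lemma 5 does not require a linear model. The set $\mathcal F$ may consist of Lipschitz functions of the features, outputs of a neural network, or smooth signals on a graph. Let $\mathfrak R(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}|\frac1m\sum_t\sigma_tf(i_t)|$, and define $\mathfrak R(\mathcal G)$ in the same way using the $j_t$.

**Theorem 4.** *For arbitrary closed $\mathcal F\subseteq[-\mathcal R,\mathcal R]^{n_1}$ and $\mathcal G\subseteq[-\mathcal R,\mathcal R]^{n_2}$, and every sequence of $m$ entries,*

$$
\mathfrak R(\mathcal Z_k(\mathcal F,\mathcal G))\le\sqrt6\,k^{3/2}\Big(\mathfrak R(\mathcal F)+\mathfrak R(\mathcal G)+\frac{\mathcal R}{\sqrt m}\Big).
$$

Lemma 1 turns this into a risk bound for empirical risk minimization, which here may be computationally expensive. Imperfect side information is covered too. Allowing residuals of Euclidean norm $\rho$ increases $\mathfrak R(\mathcal F)$ by at most $\frac\rho m\mathbb E\|\sum_t\sigma_t\mathbf e_{i_t}\|_2\le\rho/\sqrt m$.

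For a converse, suppose that $\mathcal F,\mathcal G$ are convex, symmetric and contain $\mathcal R\mathbf 1$. Then $\mathcal Z_k(\mathcal F,\mathcal G)$ contains $f\mathbf 1^T$ and $\mathbf 1h^T$ for all $f\in\mathcal F$ and $h\in\mathcal G$. Its complexity is thus at least $\max(\mathfrak R(\mathcal F),\mathfrak R(\mathcal G))\ge c\mathcal R/\sqrt m$. For such classes and fixed rank, Theorem 4 is tight on every sample.

## Appendix A: Solving the Objective

**Normalization.** Suppose $X$ has full column rank $d_1\ge1$. Khachiyan's algorithm [16], run with tolerance $1/d_1$, finds in polynomial time a probability vector $u$ such that $\mathbf x_i^TW^{-1}\mathbf x_i\le d_1+1$ for all $i$, where $W=\sum_iu_i\mathbf x_i\mathbf x_i^T$. Replacing $\mathbf x_i$ by $((d_1+1)W)^{-1/2}\mathbf x_i$ and setting $p=(d_1+1)u$ gives (2).

**Semidefinite form.** Let $K_X=I+XX^T$ and $K_Y=I+YY^T$. The least value of $\|M\|_F^2+\|N\|_F^2$ subject to $XM+N=U$ is $\operatorname{tr}(U^TK_X^{-1}U)$. Passing to the Gram matrix of the rows of $U$ and $B$ gives

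$$
Q_X(Z)=\min\left\{\operatorname{tr}(K_X^{-1}T):\ \begin{pmatrix}T&Z\\Z^T&S\end{pmatrix}\succeq0,\ \ S_{jj}\le1\text{ for all }j\right\}.
$$

So (3) minimizes the empirical loss over a bounded set described by two semidefinite blocks of order $n_1+n_2$. For an efficiently computable convex loss, it can be solved to any prescribed accuracy in polynomial time. An error in the average empirical loss simply adds to the bound of Theorem 1.

## Appendix B: Proofs

### Proof of Lemma 2

We need two auxiliary lemmas. Throughout, $\xi_1,\dots,\xi_m$ are independent standard Gaussians.

**Lemma 6.** *Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space. Let $\Psi$ be $C^2$ near $\mathcal K$, with $\nabla^2\Psi\succ0$ and $0\le\Psi\le D$ on $\mathcal K$. If $\sum_ta_t^T\nabla^2\Psi(\theta)^{-1}a_t\le V$ for all $\theta\in\mathcal K$, then*

$$
\mathbb E\sup_{\theta\in\mathcal K}\sum_t\xi_t\langle a_t,\theta\rangle\le2\sqrt{DV}.
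$$

*Proof.* For $\eta>0$, let $\theta(\xi)$ maximize $\eta\sum_t\xi_t\langle a_t,\theta\rangle-\Psi(\theta)$ over $\mathcal K$. Put $\Delta=\theta(\xi')-\theta(\xi)$, and let $\bar H$ be the average Hessian on the segment between these two points. Adding the two first-order optimality conditions gives

$$
\Delta^T\bar H\Delta\le\eta\sum_t(\xi'_t-\xi_t)\langle a_t,\Delta\rangle .
$$

The Hessian is uniformly positive definite on $\mathcal K$, so $\theta(\cdot)$ is Lipschitz. For $\xi'=\xi+h\mathbf e_t$ with $h>0$, Cauchy–Schwarz gives $\langle a_t,\Delta\rangle\le\eta h\,a_t^T\bar H^{-1}a_t$. Letting $h\to0$, we have almost everywhere

$$
\partial_t\langle a_t,\theta(\xi)\rangle\le\eta\,a_t^T\nabla^2\Psi(\theta(\xi))^{-1}a_t .
$$

Gaussian integration by parts yields $\mathbb E\sum_t\xi_t\langle a_t,\theta(\xi)\rangle\le\eta V$. By the definition of $\theta(\xi)$, the supremum exceeds $\sum_t\xi_t\langle a_t,\theta(\xi)\rangle$ by at most $D/\eta$. Now optimize $\eta$. □

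**Lemma 7.** *Let $z_1,\dots,z_m$ be vectors of norm at most one. Then*

$$
\mathbb E\sup\sum_t\xi_t\sum_l\lambda_l\langle w_l,z_t\rangle^2\le28\sqrt m,
$$

*where the supremum is over finite families of scalars $\lambda_l>0$ and vectors $w_l$ such that $\sum_l\lambda_l^2\|w_l\|_2^2\le1$ and $\sum_l\langle w_l,z_t\rangle^2\le1$ for every $t$.*

*Proof.* **Grouping by scale.** For $s\in\mathbb Z$, let $\Lambda_s$ be the sum of $2^{-s}\lambda_lw_lw_l^T$ over the $l$ with $2^{s-1}<\lambda_l\le2^s$. The objective becomes $\sum_t\xi_t\sum_s2^sz_t^T\Lambda_sz_t$, and

$$
\sum_s4^s\operatorname{tr}\Lambda_s\le2,\qquad\sum_sz_t^T\Lambda_sz_t\le1 .
$$

By monotone convergence, we may restrict $s$ to a fixed finite range.

**Changing coordinates.** Let $\Gamma=\frac1m\sum_tz_tz_t^T$. Its eigenvalues $\gamma_a$ sum to at most one. Put

$$
G_s=(I+4^{-s}\Gamma)^{1/2},\qquad P_s=G_s\Lambda_sG_s,\qquad z_{st}=G_s^{-1}z_t .
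$$

Then $\|z_{st}\|_2\le1$ and $z_{st}^TP_sz_{st}=z_t^T\Lambda_sz_t$. Also,

$$
\sum_s4^s\operatorname{tr}P_s=\sum_s4^s\operatorname{tr}\Lambda_s+\sum_s\operatorname{tr}(\Gamma\Lambda_s)\le3 .
$$

The matrices $\Gamma_s=\frac1m\sum_tz_{st}z_{st}^T=\Gamma(I+4^{-s}\Gamma)^{-1}$ satisfy

$$
\sum_s4^{-s}\|\Gamma_s\|_F^2=\sum_a\gamma_a\sum_s\frac{4^{-s}\gamma_a}{(1+4^{-s}\gamma_a)^2}\le\frac83. \tag{4}
$$

Here we used $u/(1+u)^2\le\min(u,1/u)$ and summed two geometric series.

Replace every $P_s$ by $P_s+\varepsilon I$. This adds to the objective a mean-zero term that does not depend on $(P_s)$. For small $\varepsilon>0$, all the shifted tuples lie in the compact convex set

$$
\mathcal K=\Big\{(P_s):\ P_s\succeq\varepsilon I,\ \ \sum_s4^s\operatorname{tr}P_s\le4,\ \ \sum_sz_{st}^TP_sz_{st}\le4\text{ for all }t\Big\}.
$$

We apply Lemma 6 to $\mathcal K$, with $a_t=(2^sz_{st}z_{st}^T)_s$.

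**The potential.** Define $\psi(0)=0$ and $\psi'(u)=\sqrt u/(1+\sqrt u)$, and let $\Psi=\sum_s4^s\operatorname{tr}\psi(P_s)$. Since $0\le\psi(u)\le u$, we have $0\le\Psi\le4$ on $\mathcal K$.

Let $P\succ0$ have eigenvalues $u_a$, and work in its eigenbasis. By the Daleckii–Krein formula [4, Chapter V], the Hessian of $\operatorname{tr}\psi$ at $P$ multiplies entry $(a,b)$ by the divided difference of $\psi'$ at $u_a,u_b$. That divided difference equals $1/\omega_{ab}$, where

$$
\omega_{ab}=(\sqrt{u_a}+\sqrt{u_b})(1+\sqrt{u_a})(1+\sqrt{u_b}).
$$

So the Hessian is positive definite, and the quadratic form of its inverse at $zz^T$ is

$$
\sum_{a,b}\omega_{ab}z_a^2z_b^2=2\,\big[z^T(P^{1/2}+P)z\big]\,\big[z^T(I+P^{1/2})z\big].
$$

If $\|z\|_2\le1$ and $z^TPz\le4$, the last bracket is at most 3. The weight $4^s$ in $\Psi$ cancels the square of the factor $2^s$ in $a_t$. Hence, on $\mathcal K$,

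$$
\frac1m\sum_ta_t^T(\nabla^2\Psi)^{-1}a_t\le6\Big(\sum_s\operatorname{tr}(\Gamma_sP_s^{1/2})+4\Big).
$$

By Cauchy–Schwarz and (4),

$$
\sum_s\operatorname{tr}(\Gamma_sP_s^{1/2})\le\Big(\sum_s4^{-s}\|\Gamma_s\|_F^2\Big)^{1/2}\Big(\sum_s4^s\operatorname{tr}P_s\Big)^{1/2}\le4 .
$$

Lemma 6 with $D=4$ and $V=48m$ gives the bound $2\sqrt{192m}\le28\sqrt m$. □

We can now prove Lemma 2.

*Proof.* Since $Q(aZ)=a^2Q(Z)$, it suffices to treat the symmetric set $\{Q<1\}$.

Suppose $Z=UB^T$ with $\|B\|_{2,\infty}\le1$. Then $S=(BB^T+\varepsilon I)/(1+\varepsilon)$ is positive definite, has diagonal at most one, and satisfies $ZS^{-1}Z^T\preceq(1+\varepsilon)UU^T$. Apply this to both $Z$ and $Z^T$. When $Q(Z)<1$, we obtain $S_1,S_2\succ0$ with diagonals at most one and

$$
\operatorname{tr}(K_X^{-1}ZS_2^{-1}Z^T)+\operatorname{tr}(K_Y^{-1}Z^TS_1^{-1}Z)\le1. \tag{5}
$$

Take the reduced SVD $S_1^{-1/2}ZS_2^{-1/2}=\sum_l\lambda_l\mathbf u_l\mathbf v_l^T$, and set $\mathbf a_l=S_1^{1/2}\mathbf u_l$ and $\mathbf b_l=S_2^{1/2}\mathbf v_l$. Then

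$$
Z=\sum_l\lambda_l\mathbf a_l\mathbf b_l^T,\qquad\sum_l\mathbf a_l(i)^2\le1,\qquad\sum_l\mathbf b_l(j)^2\le1 .
$$

Define

$$
w_l=(K_X^{-1/2}\mathbf a_l,\ K_Y^{-1/2}\mathbf b_l),\qquad z_t^\pm=\tfrac12(K_X^{1/2}\mathbf e_{i_t},\ \pm K_Y^{1/2}\mathbf e_{j_t}).
$$

The diagonals of $K_X,K_Y$ are at most 2, so $\|z_t^\pm\|_2\le1$. We have $ZS_2^{-1}Z^T=\sum_l\lambda_l^2\mathbf a_l\mathbf a_l^T$, and likewise for $Z^T$. Thus (5) says that $\sum_l\lambda_l^2\|w_l\|_2^2\le1$.

Moreover, $\langle w_l,z_t^\pm\rangle=(\mathbf a_l(i_t)\pm\mathbf b_l(j_t))/2$. Therefore $\sum_l\langle w_l,z_t^\pm\rangle^2\le1$ and

$$
Z_{i_tj_t}=\sum_l\lambda_l\langle w_l,z_t^+\rangle^2-\sum_l\lambda_l\langle w_l,z_t^-\rangle^2 .
$$

Two applications of Lemma 7 give $\mathbb E\sup_Z\sum_t\xi_tZ_{i_tj_t}\le56\sqrt m$. A Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one, and $56\sqrt{\pi/2}<71$. □

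### Proof of Lemma 3

*Proof.* Let $F\ne0$ have columns of norm at most $\beta$, and reduced SVD $U\Sigma V^T$. Rows of $V\Sigma$ have norm at most $\beta$. By Cauchy–Schwarz, rows of $V\Sigma^{1/2}$ have squared norm at most $\beta$. Taking $B=V\Sigma/\beta$ or $B=V\Sigma^{1/2}/\sqrt\beta$, we obtain

$$
F=HB^T,\qquad\|B\|_{2,\infty}\le1,\qquad\|H\|_F^2\le\min\{\beta^2\operatorname{rank}F,\ \beta\|F\|_*\}. \tag{6}
$$

This also holds trivially for $F=0$.

By (2), $p_i\|\mathbf x_i\|_2^2\le1$ and $\sum_ip_i(1-\|\mathbf x_i\|_2^2)\le1$, so $p_i\le2$. Let $A=X^T\operatorname{diag}(p)$. Then $AX=I$ and $AA^T\preceq2I$. Since $\operatorname{diag}(p)^{1/2}X$ has orthonormal columns, we also have $\|Af\|_2^2\le\sum_ip_if(i)^2\le2d\|f\|_\infty^2$.

Put $E=(I-P_X)R$. Because $(I-XA)X=0$,

$$
R=X(AR)+(I-XA)E .
$$

The matrix $AR$ has rank at most $\hat k$ and columns of norm at most $\mathcal R\sqrt{2d}$. So (6) gives $Q_X(XAR)\le2\mathcal R^2\hat kd$.

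The matrix $E$ has rank at most $k$ and columns of norm at most $\rho$. It equals $(I-P_X)(R-XMY^T)$ for every $M$, so $\|E\|_*\le\mathcal N$. Write $E=HB^T$ as in (6). Then $(I-XA)E=(X(-AH)+H)B^T$, which gives

$$
Q_X((I-XA)E)\le3\|H\|_F^2\le3\rho\min(k\rho,\mathcal N).
$$

Concatenating two factorizations and rescaling by $\sqrt2$ shows that $Q_X(Z+Z')\le2Q_X(Z)+2Q_X(Z')$. Hence $Q_X(R)\le4\mathcal R^2\hat kd+6\rho\min(k\rho,\mathcal N)$. The same bound holds for $Q_Y(R^T)$. □

### Proof of Lemma 4

*Proof.* With $E$ as above, $\|E\mathbf e_j\|_2\le\|E\|_*\le\mathcal N$ and $\|E\mathbf e_j\|_2\le\|R\mathbf e_j\|_2\le\mathcal R\sqrt n$. Since $E=EVV^T$, we also have $\|E\mathbf e_j\|_2\le\mathcal N\|V^T\mathbf e_j\|_2$. Rows are handled by transposing. □

### Proof of Lemma 5

*Proof.* Assume $Z\ne0$. The intersection of $\mathcal F$ with the column space of $Z$ is a symmetric convex body in that space, whose dimension is at most $k$. By John's theorem [14], the space has an inner product whose unit ball lies in $\mathcal F$ and for which the whole intersection has norm at most $\sqrt k$. Choose such an inner product on the row space as well, using $\mathcal G$.

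Take an SVD $Z=\sum_l\lambda_l\mathbf a_l\mathbf b_l^T$ with respect to these two inner products. The vectors $\mathbf a_l$ are orthonormal, so they lie in $\mathcal F$. Likewise $\mathbf b_l\in\mathcal G$. Column $j$ equals $\sum_l\lambda_l\mathbf b_l(j)\mathbf a_l$ and has norm at most $\sqrt k$, so $\lambda_l|\mathbf b_l(j)|\le\sqrt k$. In the same way, $\lambda_l|\mathbf a_l(i)|\le\sqrt k$.

Let $\pi_l=\max(\|\mathbf a_l\|_\infty,\|\mathbf b_l\|_\infty)\le\mathcal R$, so that $\lambda_l\pi_l\le\sqrt k$. Then $f_l=(\lambda_l\pi_l/\sqrt k)\mathbf a_l$ and $h_l=\mathbf b_l$ have the required properties. Add zero terms if the rank is less than $k$. □

### Proof of Theorem 2

*Proof.* Let $\mathcal F$ consist of the vectors in $[-\mathcal R,\mathcal R]^{n_1}$ within Euclidean distance $\rho$ of $\operatorname{col}(X)$, and define $\mathcal G$ likewise. These sets are convex and symmetric, and $\mathcal C(k,\rho)=\mathcal Z_k(\mathcal F,\mathcal G)$. Put $\nu=\min(n,2m)$. Fix a set $I$ of rows and a set $J$ of columns, each of size at most $\nu$.

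**Partitioning $\mathcal F$.** Write the restriction of each $f\in\mathcal F$ to $I$ as $v+e$, where $v\in\operatorname{col}(X)|_I$ and $\|e\|_2\le\rho$. For $\tau>0$, round $e/\tau$ toward zero to an integer vector $q$. Then $\|q\|_1\le\|q\|_2^2\le b$, where $b=\rho^2/\tau^2$.

For every $\lambda>0$, the number of such $q$ is at most

$$
\exp(\lambda b)\sum_{q\in\mathbb Z^\nu}\exp(-\lambda\|q\|_1)=\exp(\lambda b)\Big(1+\frac2{\exp(\lambda)-1}\Big)^\nu .
$$

Choosing $\exp(\lambda)=1+\nu/b$ bounds its logarithm by

$$
\chi(\tau)=b\log(1+\nu/b)+\nu\log(1+2b/\nu).
$$

If $\rho=0$, we take $\chi=0$. The function $\chi$ is nonincreasing, and the substitution $\tau=x\rho/\sqrt\nu$ gives

$$
\int_0^\infty\chi(\tau)\,d\tau=\rho\sqrt\nu\int_0^\infty\Big[\frac{\log(1+x^2)}{x^2}+\log\Big(1+\frac2{x^2}\Big)\Big]dx\le8\rho\sqrt\nu .
$$

For a given $q$, we have $\|v+\tau q\|_\infty\le\mathcal R+\tau$. The corresponding vectors $v$ therefore lie in an $\ell_\infty$ ball of radius $2(\mathcal R+\tau)$ in a space of dimension at most $d$. By the volume bound, $(5+4\mathcal R/\tau)^d$ balls of radius $\tau$ cover them. So $\mathcal F$ splits into at most $\exp(\chi(\tau))(5+4\mathcal R/\tau)^d$ cells of $\ell_\infty$ diameter at most $4\tau$ on $I$. The same holds for $\mathcal G$ on $J$.

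**Partitioning the matrices.** Fix a representation from Lemma 5 for each matrix. Split $[0,\mathcal R]$ into intervals of length at most $4\tau$, and group the matrices by the cells that contain their $3k$ parameters. Within a group, entries in $I\times J$ differ by at most $u=12k^{3/2}\tau$. The logarithm of the number of groups is at most

$$
H(u)=2k\chi(\tau)+3kd\log(5+4\mathcal R/\tau).
$$

This function is nonincreasing and does not depend on $I,J$. It satisfies

$$
\int_0^{\mathcal R}H(u)\,du\le C\big(k^{5/2}\rho\sqrt\nu+\mathcal Rkd\log(2k)\big). \tag{7}
$$

**One error level.** We use the classical double-sample argument [5]. Let $m\theta\ge8$. Let $\mathcal E$ be the event that some $Z\in\mathcal C(k,\rho)$ fits the sample and has $\Pr_{ij}(|Z_{ij}-R_{ij}|>u)>\theta$.

Draw a second sample of size $m$. On $\mathcal E$, Chebyshev's inequality shows that with conditional probability at least $1/2$, this $Z$ errs by more than $u$ at $m\theta/2$ or more of the new positions.

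Now condition on the $2m$ entries, which fixes $I$ and $J$. Swap the $t$-th members of the two samples independently with probability $1/2$, which preserves the joint distribution. For a given group, mark a position if some member errs there by more than $u$. No member of the group agrees with $R$ at a marked position.

The event above thus requires a group with at least $m\theta/2$ marked positions, all in the second sample. For each group this has probability at most $2^{-m\theta/2}$. Hence

$$
\Pr(\mathcal E)\le2\exp(H(u))\,2^{-m\theta/2}.
$$

**All error levels.** For integers $s\ge0$, take $u_s=2^{-s}\mathcal R$ and $m\theta_s=8+3(H(u_s)+s+\log(1/\delta))$. The failure probabilities sum to less than $\delta$. Outside these events, every $Z\in\mathcal C(k,\rho)$ that fits the sample satisfies

$$
\mathbb E_{ij}|Z_{ij}-R_{ij}|=\int_0^{2\mathcal R}\Pr(|Z_{ij}-R_{ij}|>u)\,du\le\sum_su_s\theta_s .
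$$

By monotonicity, $\sum_su_sH(u_s)\le2\int_0^{\mathcal R}H$. The theorem follows from (7) and $\ell(Z_{ij},R_{ij})\le L_\ell|Z_{ij}-R_{ij}|$. □

### Proof of Theorem 3

*Proof.* We use the standard hypercube argument. Suppose a class contains every matrix that equals $\pm a$ on a fixed set of $D$ entries and zero elsewhere. Suppose also that at least one entry lies outside this set. Draw the signs uniformly at random.

*Exact observations.* Give each of the $D$ entries mass $1/(2\max(D,m))$, and put the remaining mass on a zero entry. Each of the $D$ entries is unobserved with probability at least $1/2$, and then its expected error is at least $a$. The expected risk is therefore at least

$$
\tfrac a4\min(1,D/m). \tag{8}
$$

*Noisy observations.* Sample the $D$ entries uniformly. Report $R_{ij}$ with probability $(1+\gamma)/2$ and $-R_{ij}$ otherwise, where $\gamma=\frac14\min(1,\sqrt{D/m})$. Predicting $z$ at an entry has excess loss at least $\gamma|z-R_{ij}|$.

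Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $4\gamma^2m/D\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the error at each entry, averaged over its two signs, is at least $a/2$. The expected excess risk is at least

$$
\tfrac a8\min(1,\sqrt{D/m}). \tag{9}
$$

*Residual terms.* Let $k'=k$ in part (a), and $k'=\min(k,\lfloor\mathcal N/\rho\rfloor)$ in part (b). Put $b=\min(n,\lceil m/k'\rceil)$ and $a=\rho/\sqrt b$. The hypotheses give $a\le\mathcal R$.

In column $j\le k'$, use rows $j,\dots,j+b-1$ modulo $n$. Every row and column then has at most $b$ nonzero entries. For any features, each sign pattern lies in $\mathcal C(k,\rho)$ and has trace norm at most $k'\rho$.

Here $D=k'b\le2m$. So (8) is at least $\rho\sqrt{k\min(kn,m)}/(8m)$ in part (a). In part (b), (9) is at least $\frac\rho8\sqrt{k'/(2m)}$, and $k'\rho\ge\frac12\min(k\rho,\mathcal N)$.

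*Feature terms.* Let the columns of $X=Y$ be the first $d$ coordinate vectors. Use the top-left $d\times\hat k$ block with $a=\mathcal R$. These matrices have zero residual, and $D=\hat kd\le m$. So (8) and (9) give $\mathcal R\hat kd/(4m)$ and $\frac{\mathcal R}8\sqrt{\hat kd/m}$.

Both constructions apply to these features, and the larger of two bounds is at least half their sum. □

### Proof of Theorem 4

*Proof.* Replacing $\mathcal F,\mathcal G$ by their closed symmetric convex hulls leaves their complexities unchanged and enlarges the matrix class. So Lemma 5 applies, and

$$
m\,\mathfrak R(\mathcal Z_k(\mathcal F,\mathcal G))\le k^{3/2}\,\mathbb E\sup_{f,h,\pi}\sum_t\sigma_t\phi(f(i_t),h(j_t),\pi).
$$

The supremum is over $f\in\mathcal F$, $h\in\mathcal G$ and $\max(\|f\|_\infty,\|h\|_\infty)\le\pi\le\mathcal R$.

Maurer's inequality [20] states that if $|\varphi_t(\theta)-\varphi_t(\theta')|\le L\|v_t(\theta)-v_t(\theta')\|_2$ for all $t,\theta,\theta'$, then

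$$
\mathbb E\sup_\theta\sum_t\sigma_t\varphi_t(\theta)\le\sqrt2L\,\mathbb E\sup_\theta\sum_{t,a}\sigma_{ta}v_t(\theta)_a ,
$$

where the $\sigma_{ta}$ are independent uniform signs. Apply it with $v_t=(f(i_t),h(j_t),\pi)$ and $L=\sqrt3$. The three coordinates contribute at most $m\mathfrak R(\mathcal F)$, $m\mathfrak R(\mathcal G)$ and $\mathcal R\sqrt m$ respectively. □
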